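# Price Adjustment in Separable Economies Needs Only Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many prices must be posted to clear an unknown exchange economy when only aggregate excess demand is observed. For general concave utilities, Papadimitriou and Yannakakis (2010) ruled out any bound polynomial in the number of goods $m$ and the inverse accuracy $1/\epsilon$. The known polynomial bounds require gross substitutes or a similar condition on the aggregate. We show that the impossibility disappears for additively separable utilities and their limits, including CES and Leontief complements. A deterministic mechanism brings every excess demand below an $\epsilon$ fraction of supply in $\tilde O(m^4/\epsilon^2)$ rounds. The bound needs no parametric form, is logarithmic in the price sensitivity of demand, and is *independent of the number of consumers*. We also prove that the exponent of $1/\epsilon$ is optimal for deterministic mechanisms. The method adapts the bridge-model technique of Huang, He and Krause (2024) from mean-field games.

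## 1 Introduction

Walras proposed that a market finds its equilibrium by trial: prices are announced, excess demand is observed, and prices are revised. His rule, tâtonnement, can fail to converge with three goods and three Leontief consumers (Scarf, 1960). Later work looked for better rules and for the limits of any rule (Smale, 1976; Saari and Simon, 1978).

Papadimitriou and Yannakakis (2010) allow a rule to use its whole history and unlimited computation. They prove that no such rule clears all economies with strictly concave utilities in $\mathrm{poly}(m,1/\epsilon)$ rounds, even if excess demand has bounded derivatives. Their argument relies on unrestricted preferences generating essentially arbitrary excess demand.

The preferences used in practice are far from arbitrary. CES, Cobb–Douglas, expected utility and discounted utility are all additively separable. Such economies still have strong income effects and multiple, unstable equilibria. We know of no round bound subexponential in $m$ for them, even when every consumer is CES or Leontief. This leaves the following question.

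> **Can aggregate demand alone lead an exchange economy with complements to equilibrium in polynomially many rounds?**

We answer yes for separable economies and determine the optimal exponent of the accuracy.

- In Sec. 3, we define the *Individual Demand Complexity* (IDC), which measures the possible behaviors of one consumer. We show that it is $\tilde O(m)$ for the infinite-dimensional class of separable consumers.
- In Sec. 4, we give a mechanism that clears any population in $O(m^3\,\mathrm{IDC}/\epsilon^2)$ rounds, hence $\tilde O(m^4/\epsilon^2)$ in the separable case. For $n$ CES or Leontief consumers we also obtain $\tilde O(nm)$ rounds, with logarithmic dependence on $1/\epsilon$.
- In Sec. 5, we remove all continuity assumptions on demand, for a correspondingly weaker notion of equilibrium.
- In Sec. 6, we prove a lower bound of $\Omega_m(\epsilon^{-2+14/(m+5)})$ rounds.

Like the impossibility theorem, our results count rounds and do not restrict computation. Polynomial running time is not to be expected, since approximate equilibria of *known* CES economies are PPAD-hard to compute (Chen, Paparas and Yannakakis, 2017).

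### 1.1 Related Work

**Price Adjustment.** Polynomial bounds are known under weak gross substitutes (Codenotti, McCune and Varadarajan, 2005; Bei, Garg and Hoefer, 2015) and under variational stability (Goktas et al., 2025). Complements can be handled in Fisher markets, where incomes are fixed and a convex potential exists (Cheung, Cole and Devanur, 2013; Goktas, Zhao and Greenwald, 2023). Separable exchange economies need not satisfy any of these conditions.

**Equilibria of Consensus Models.** Our starting point is Huang, He and Krause (2024). They join the majority predictions of the surviving models into a continuous *bridge model* and test its equilibrium. The test either succeeds or eliminates half of the models. They also measure complexity on a single agent. Related arguments appear in Goldberg and Roth (2016), Komargodski, Naor and Yogev (2017), and Foster et al. (2023). All these bounds grow with the description length of the entire instance, which is unbounded for our economies.

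**Online Learning.** Fitting a synthetic population by multiplicative weights follows Hardt and Rothblum (2010). Running one learner per scale is the chaining method of Cesa-Bianchi and Lugosi (1999).

## 2 Background

**Notations.** $\Delta$ is the probability simplex in $\mathbb R^m$, with $m\ge2$. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_k$ for the $k$-th unit vector, and $v_+=\max\{v,0\}$. Vector inequalities are coordinatewise, and $\tilde O$ hides logarithmic factors. Given $\epsilon\in(0,1/2]$, put
$$\alpha=\frac{\epsilon}{2m},\qquad \tau=\frac{\alpha}{2m},\qquad P=\{p\in\Delta:\ p\ge\tau\mathbf 1\}.$$

### 2.1 Exchange Economies

An economy has a finite but arbitrary number of consumers. Consumer $i$ owns a nonzero endowment $e_i\in\mathbb R^m_{\ge0}$, and units are chosen so that $\sum_ie_i=\mathbf 1$. At positive prices $p\in\Delta$, she spends her income $p\cdot e_i$ on a utility-maximizing bundle $x_i(p)$. Her *share function* is
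$$\sigma_{ij}(p)=\frac{p_jx_{ij}(p)}{p\cdot e_i},\qquad \sigma_i(p)\in\Delta.$$
The excess demand is $z(p)=\sum_ix_i(p)-\mathbf 1$. Observing it is equivalent to observing the aggregate spending
$$s(p)=\sum_i(p\cdot e_i)\,\sigma_i(p)\in\Delta,\qquad s_j(p)=p_j(1+z_j(p)).\tag{1}$$

**Definition 2.1 (Mechanism).** In each round, a mechanism posts positive prices $p\in\Delta$ as a function of its history and observes $z(p)$. The prices are *$\epsilon$-clearing* if $z(p)\le\epsilon\mathbf 1$, that is, if $s(p)\le(1+\epsilon)p$.

By Walras' law $p\cdot z(p)=0$, such prices also satisfy $\sum_jp_j|z_j(p)|\le2\epsilon$.

### 2.2 Separable Consumers

A consumer is *strictly separable* if her utility is $\sum_ju_j(x_j)$, where each $u_j$ is continuous, strictly increasing and strictly concave. We allow $u_j(0)=-\infty$. Let $\mathcal S$ consist of the share functions of all such consumers, with any endowments, and of their pointwise limits.

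For $L\ge1$, a share function is *$L$-regular* if
$$\|\sigma(p)-\sigma(p')\|_\infty\le L\max_j|\ln(p_j/p_j')|\quad\text{for all positive }p,p'\in\Delta.$$
Let $\mathcal S_L$ be the set of $L$-regular members of $\mathcal S$.

A CES consumer has $\sigma_j(p)\propto a_jp_j^{\beta}$, where $1-\beta$ is her elasticity of substitution. Leontief preferences are the limit $\beta=1$. For $\beta\in[-L,1]$ and nonzero $a\ge0$, these functions belong to $\mathcal S_L$.

## 3 Individual Demand Complexity

Once prices are fixed, the consumers do not interact. We therefore measure complexity on one consumer.

Let $\mathcal F$ be a class of continuous maps $P\to\Delta$, with the norm $\|f\|=\max_{p\in P}\|f(p)\|_\infty$. Let $\mathcal F_\ell\subseteq\mathcal F$ be a smallest $2^{-\ell}$-cover of $\mathcal F$, and put $H_\ell=1+\ln|\mathcal F_\ell|$.

**Definition 3.1 (IDC).** With $K=\lceil\log_2(4/\alpha)\rceil$,
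$$\mathrm{IDC}(\mathcal F)=\Big(\sum_{\ell=1}^K2^{1-\ell}\sqrt{H_\ell}\Big)^2.$$

A finite class has $\mathrm{IDC}(\mathcal F)\le4(1+\ln|\mathcal F|)$. A separable consumer is described by $m$ arbitrary concave functions, yet her complexity is almost linear in $m$.

**Proposition 3.2 (Separable Setting).** $\mathrm{IDC}(\mathcal S_L)=O\big(m\log\frac m\epsilon\log\frac{mL}\epsilon\big)$.

The reason is that demand is nearly determined by how the consumer *ranks* a few quantity levels by marginal utility per unit of money. There are few such rankings. The proof is in Appx. A.

## 4 Round Complexity of Price Adjustment

### 4.1 Main Algorithm and Main Results

For $v\in\mathbb R^m$, let $\bar v$ be $v$ with every coordinate clipped to $[0,1]$, and define
$$\Phi(v)=\frac{\bar v+\alpha\mathbf 1}{\|\bar v+\alpha\mathbf 1\|_1}.$$
The denominator is at most $2m$, so $\Phi$ is a continuous map into $P$.

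The cover $\mathcal F_0$ is a single function $f_0$. For $\ell\ge1$, assign each $f\in\mathcal F_\ell$ a parent in $\mathcal F_{\ell-1}$ within distance $2^{1-\ell}$. Let $g_{\ell,f}$ be $f$ minus its parent.

> **Algorithm 1: Bridge Price Adjustment**
>
> Set $T=\lceil32m^3\,\mathrm{IDC}(\mathcal F)/\epsilon^2\rceil$ and $\eta_\ell=2^{\ell-1}\sqrt{2mH_\ell/T}$. For each good $k$ and level $1\le\ell\le K$, let $\mu^1_{k\ell}$ be uniform on $\mathcal F_\ell$.
>
> For $t=1,\dots,T$:
> 1. Form the bridge model $b^t(p)=f_0(p)+\sum_kp_k\sum_\ell\mathbb E_{f\sim\mu^t_{k\ell}}[g_{\ell,f}(p)]$.
> 2. Post a fixed point $p^t\in P$ of $\Phi\circ b^t$, and observe $o^t=s(p^t)$.
> 3. If $o^t\le(1+\epsilon)p^t$, return $p^t$.
> 4. Choose a good $j_t$ and a sign $y_t$ maximizing $y_t\big(o^t-b^t(p^t)\big)_{j_t}$.
> 5. Put $A^t_{k\ell}(f)=p^t_k\,y_t\,g_{\ell,f}(p^t)_{j_t}$, and update $\mu^{t+1}_{k\ell}(f)\propto\mu^t_{k\ell}(f)\exp(\eta_\ell A^t_{k\ell}(f))$.

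**Theorem 4.1.** Let $s$ be given by (1), with every $\sigma_i\in\mathcal F$. Then Alg. 1 returns $\epsilon$-clearing prices within $T$ rounds. It still returns within $T$ rounds if each $o^t$ is replaced by any point of $\Delta$ with $\|o^t-s(p^t)\|_\infty\le\alpha/4$.

**Corollary 4.2 (Separable Economies).** There is a deterministic mechanism, depending only on $m$ and $\epsilon$, with the following guarantee. In every economy whose share functions lie in $\mathcal S_L$, it posts $\epsilon$-clearing prices within
$$O\Big(\frac{m^4}{\epsilon^2}\log\frac m\epsilon\log\frac{mL}\epsilon\Big)\text{ rounds.}$$

**The Population Size Does Not Matter.** The mechanism does not know the utilities, the endowments, $L$, or the number of consumers. Every consumer may be different. By Thm. 4.1, a superpolynomial lower bound is possible only if the class of *individual* behaviors already has superpolynomial complexity.

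### 4.2 Algorithm Design and Proof Sketch

Full proofs are in Appx. B.

#### 4.2.1 Bridge Prices

The bridge model need not be the spending function of any economy. Continuity is enough to make its fixed point informative.

**Lemma 4.3.** Let $b:P\to\mathbb R^m$ be continuous. Then $\Phi\circ b$ has a fixed point. For every fixed point $p$ and every $o\in\Delta$, either $o\le(1+\epsilon)p$ or $\|o-b(p)\|_\infty>\alpha$.

Thus each round clears the market or exposes a prediction error. If $b$ is the median of the surviving candidate economies, an error removes half of them. This is the direct analogue of the argument of Huang, He and Krause (2024), and it settles the case of small populations.

**Proposition 4.4.** For at most $n$ CES or Leontief consumers with $\beta\in[-L,1]$, a deterministic mechanism given $n$ and $L$ posts $\epsilon$-clearing prices within $O(nm\log(nmL/\epsilon))$ rounds.

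#### 4.2.2 From Economies to Consumers

To remove $n$, we place weights on individual consumers. Equation (1) can be written as
$$s(p)=\sum_kp_k\sum_ie_{ik}\sigma_i(p),$$
and $(e_{ik})_i$ is a probability distribution for each good $k$. An economy is therefore a list of $m$ distributions over $\mathcal F$, and exponential weights can compete with all such lists. Each failed round adds more than $\alpha/2$ to the regret, while the total regret is at most $\sqrt{2mT\,\mathrm{IDC}(\mathcal F)}$.

For separable consumers, a single cover at scale $\alpha$ would give order $\epsilon^{-3}$. Using all scales gives $\epsilon^{-2}$.

## 5 Price Adjustment without Regularity

The class $\mathcal S$ contains all nondecreasing, separable, piecewise-linear concave utilities $u$, with ties broken by maximizing $\sum_j\sqrt{x_j}$. To see this, let $t\downarrow0$ in $u+t\sum_j\sqrt{x_j}$. Demand can now jump, so we average it over nearly identical prices.

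**Theorem 5.1.** Suppose every consumer has a concave utility $u_i$ and a share function in $\mathcal S$. Let $0<\delta\le\alpha/10$. A deterministic mechanism uses
$$O\Big(\frac{m^5}{\epsilon^2}\log\frac m\epsilon\log\frac m\delta\Big)$$
rounds and returns prices $p$, together with a distribution on at most $m+1$ posted price vectors. Each of these is within a factor $\exp(2\delta)$ of $p$ in every coordinate. The consumers' average demands $\hat x_i$ under this distribution satisfy:

1. $\sum_i\hat x_i\le(1+2\epsilon)\mathbf 1$;
2. $p\cdot\hat x_i\le\exp(4\delta)\,p\cdot e_i$;
3. $u_i(\hat x_i)\ge u_i(x)$ whenever $p\cdot x\le\exp(-4\delta)\,p\cdot e_i$.

Suppose in addition that the *aggregate* $z$ is $L$-Lipschitz in $\|\cdot\|_\infty$ on $\{p\ge\frac\tau2\mathbf 1\}$. With $\delta=\alpha/(10L)$, the values of $z$ at the returned price vectors differ by at most $\epsilon$. Each of them is then $3\epsilon$-clearing. So a derivative bound on the aggregate, which does not help for general utilities, suffices for separable ones.

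## 6 Optimality of the Quadratic Rate

**Theorem 6.1.** For each $m\ge3$ there is $c_m>0$ such that the following holds for all sufficiently small $\epsilon$. Suppose a deterministic mechanism posts $\epsilon$-clearing prices within $T$ rounds in every economy of strictly separable, $12$-regular consumers. Then
$$T\ge c_m\,\epsilon^{-2+14/(m+5)}.$$

Hence no bound $C(m)\epsilon^{-c}$ with $c<2$ holds for all $m$, whatever the function $C$.

The proof, in Appx. D, builds a pair of consumers whose joint excess demand acts as one ReLU unit. Populations of such pairs represent smooth functions, at a cost in scale that we control by Fourier analysis.

## 7 Conclusion

Aggregate demand carries enough information to clear any separable economy in polynomially many rounds, and the optimal deterministic exponent of $1/\epsilon$ is two. We have not determined the optimal exponent of $m$, and our lower bound does not cover randomized mechanisms. Economies with unknown production are a further direction.

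## Appendix A. Proofs for Sec. 3

Put $\kappa=\tau/2$. For $\delta\in(0,1/4]$, define the finite grid
$$\Gamma_\delta=\{p\in\Delta:\ p\ge\kappa\mathbf 1,\ \ln(p_j/p_k)\in\delta\mathbb Z\text{ for all }j,k\}.$$
For $p\in P$ and $\theta\in[0,1)$, define $p^\theta\in\Delta$ by
$$p^\theta_j\propto\exp\big(\delta\lfloor\delta^{-1}\ln p_j+\theta\rfloor\big).$$
Then $|\ln(p_j^\theta/p_j)|\le2\delta$, and so $p^\theta\in\Gamma_\delta$.

**Lemma A.1.** For $\eta\in(0,1]$, the class $\mathcal S$ is a union of at most
$$\exp\Big(O\Big(\frac m\eta\log\frac1{\eta\tau}\log\frac1{\eta\tau\delta}\Big)\Big)$$
groups, such that any $\sigma,\tilde\sigma$ in one group satisfy $\|\sigma(p)-\tilde\sigma(p)\|_1\le6\eta$ for all $p\in\Gamma_\delta$.

*Proof.* It suffices to treat strictly separable consumers. Indeed, a convergent sequence has a subsequence in one group, and the bound survives limits.

Replacing $(e,u)$ by $(ce,u(\cdot/c))$ preserves shares, so assume $\|e\|_1=1$. On $\Gamma_\delta$, the income $w=p\cdot e$ lies in $[\kappa,1]$, and every demand is at most $1/\kappa$.

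**Step 1: The groups.** Let $Y$ consist of the levels $\eta\kappa(1+\eta)^r$, $r=0,1,\dots$, up to the first one above $1/\kappa$. Its size is $R=O(\eta^{-1}\log(1/(\eta\tau)))$. Write $u_j'$ for the right derivative. Two consumers belong to the same group if they agree on:

- the integers $\lfloor e_j/(\eta\kappa)\rfloor$ for all $j$;
- the signs of $u_j'(y)-(p_j/p_k)u_k'(y')$ for all goods $j,k$, levels $y,y'\in Y$, and $p\in\Gamma_\delta$.

The ratio $p_j/p_k$ takes at most $1+2\delta^{-1}\ln(1/\kappa)$ values. So the signs are those of $Q\le(mR)^2(1+2\delta^{-1}\ln(1/\kappa))$ linear forms in the $mR$ numbers $u_j'(y)$. By the standard count of faces in a hyperplane arrangement, there are at most $(2Q+1)^{mR}$ sign patterns. There are at most $(1+1/(\eta\kappa))^m$ rounded endowments. The product satisfies the claimed bound.

**Step 2: Their diameter.** Fix $p\in\Gamma_\delta$ and two consumers in one group, with demands $x,\tilde x$ and incomes $w,\tilde w$. Then $|w-\tilde w|\le\eta\kappa$.

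Suppose there are goods $j,k$ and levels $y,y'$ with
$$\tilde x_j<y<x_j,\qquad x_k<y'<\tilde x_k.$$
The first consumer cannot gain by moving money from $j$ to $k$. By strict concavity, $u_j'(y)/p_j>u_k'(y')/p_k$. The second cannot gain by moving money from $k$ to $j$, so she satisfies the opposite strict inequality. This contradicts the equality of their signs.

After possibly exchanging the two consumers, no good $j$ therefore has a level $y$ with $\tilde x_j<y<x_j$. Comparing $x_j$ with the first level above $\tilde x_j$ gives $x_j\le(1+\eta)\tilde x_j+\eta\kappa$. Hence $\sum_jp_j(x_j-\tilde x_j)_+\le2\eta\tilde w$, and
$$\sum_jp_j|x_j-\tilde x_j|=2\sum_jp_j(x_j-\tilde x_j)_+-(w-\tilde w)\le5\eta\tilde w.$$
It follows that $\|\sigma(p)-\tilde\sigma(p)\|_1\le|w-\tilde w|/\tilde w+5\eta\le6\eta$. ∎

*Proof of Prop. 3.2.* For $\ell\le K$, apply Lem. A.1 with $\eta=2^{-\ell}/7$ and $\delta=\eta/(4L)$. Rounding $p\in P$ to $p^0$ shows that two $L$-regular members of a group are at distance at most $6\eta+4L\delta=2^{-\ell}$. Choosing one such member from each group that has one gives
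$$H_\ell=O\Big(m2^\ell\log\frac m\epsilon\log\frac{mL}\epsilon\Big).$$
Substitute this in Def. 3.1 and use $\sum_\ell2^{-\ell/2}=O(1)$. ∎

## Appendix B. Proofs for Sec. 4

*Proof of Lem. 4.3.* Brouwer's theorem applies on the compact convex set $P$. Let $p$ be a fixed point, put $v=b(p)$, and suppose $\|o-v\|_\infty\le\alpha$. Since $o\in[0,1]^m$, we also have $\|o-\bar v\|_\infty\le\alpha$. Thus
$$Z:=\|\bar v+\alpha\mathbf 1\|_1\le1+2m\alpha=1+\epsilon,\qquad o\le\bar v+\alpha\mathbf 1=Zp.\qquad∎$$

*Proof of Thm. 4.1.* We prove the version with inexact observations. Suppose that all $T$ rounds fail.

**Step 1: Lower bound on the regret.** For each consumer $i$, choose $f_{iK}\in\mathcal F_K$ within $2^{-K}\le\alpha/4$ of $\sigma_i$. Let $f_{i,\ell-1}$ be the parent of $f_{i\ell}$. Then $f_{iK}=f_0+\sum_\ell g_{\ell,f_{i\ell}}$.

The incomes sum to one, so $s^*(p)=\sum_i(p\cdot e_i)f_{iK}(p)$ is within $\alpha/4$ of $s$. By Lem. 4.3, $y_t(o^t-b^t(p^t))_{j_t}>\alpha$ in every round. Therefore
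$$\frac\alpha2<y_t\big(s^*(p^t)-b^t(p^t)\big)_{j_t}=\sum_{k,\ell}\Big(\sum_ie_{ik}A^t_{k\ell}(f_{i\ell})-\mathbb E_{\mu^t_{k\ell}}A^t_{k\ell}\Big).\tag{2}$$

**Step 2: Upper bound on the regret.** Fix $k,\ell$ and $f\in\mathcal F_\ell$. We have $|A^t_{k\ell}|\le2^{1-\ell}p^t_k$. Telescoping the normalizing constants of the update and applying Hoeffding's lemma gives
$$\eta_\ell\sum_tA^t_{k\ell}(f)-H_\ell\le\sum_t\ln\mathbb E_{\mu^t_{k\ell}}\exp(\eta_\ell A^t_{k\ell})\le\eta_\ell\sum_t\mathbb E_{\mu^t_{k\ell}}A^t_{k\ell}+\frac{\eta_\ell^24^{1-\ell}}2\sum_t(p^t_k)^2.$$
Take $f=f_{i\ell}$, average over $i$ with weights $e_{ik}$, and sum over $k$ and $\ell$. Since $\sum_k(p_k^t)^2\le1$, summing (2) over $t$ yields
$$\frac{T\alpha}2<\sum_\ell\Big(\frac{mH_\ell}{\eta_\ell}+\frac{\eta_\ell4^{1-\ell}T}2\Big)=\sqrt{2mT\,\mathrm{IDC}(\mathcal F)}.$$
Thus $T<8m\,\mathrm{IDC}(\mathcal F)/\alpha^2=32m^3\,\mathrm{IDC}(\mathcal F)/\epsilon^2$, a contradiction. ∎

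*Proof of Cor. 4.2.* For $r=0,1,\dots$, run Alg. 1 on $\mathcal S_{L_r}$ with $L_r=(m/\epsilon)^{2^r}$, until a run returns. Any returned prices are $\epsilon$-clearing. By Thm. 4.1, this happens no later than the first $r$ with $L_r\ge L$. The bounds from Prop. 3.2 grow geometrically in $r$, and the last run has $\log L_r=O(\log(mL/\epsilon))$. ∎

*Proof of Prop. 4.4.* We first construct a finite set $\mathcal M$ of continuous maps, one of which is within $\alpha$ of $s$ on $P$. Put $\eta=\alpha/4$ and normalize each consumer's weights so that $\max_ja_j=1$. Make three changes.

- Raise every $a_j$ to at least $\eta\tau^{2L}/m$. Since $p_j^\beta\in[\tau^L,\tau^{-L}]$, shares change by at most $\eta$.
- Round $\ln a_j$ to a multiple of $\eta$, and $\beta$ to a multiple of $\eta/\ln(1/\tau)$. Each $\ln(a_jp_j^\beta)$ changes by at most $2\eta$, and hence so does each share.
- Round every endowment coordinate to a multiple of $\eta/n$. This changes (1) by at most $\eta$.

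The set $\mathcal M$ of all resulting maps has $\log|\mathcal M|=O(nm\log(nmL/\epsilon))$.

In each round, let $b$ be the coordinatewise lower median of the surviving maps, which is continuous. Post a fixed point $p$ of $\Phi\circ b$. Then delete all maps whose value at $p$ differs from $s(p)$ by more than $\alpha$ in some coordinate. The good map always survives.

If $p$ is not $\epsilon$-clearing, Lem. 4.3 gives a good $j$ with $|s_j(p)-b_j(p)|>\alpha$. At least half of the surviving maps lie at the median or beyond it, on the side away from $s_j(p)$. They are all deleted. So at most $\log_2|\mathcal M|$ rounds fail. ∎

## Appendix C. Proof for Sec. 5

*Proof of Thm. 5.1.* Let $\theta$ be uniform on $[0,1)$. For $\sigma\in\mathcal S$, define $\sigma^\circ(p)=\mathbb E_\theta\,\sigma(p^\theta)$. This function is continuous on $P$, because the roundings of $p$ and $p'$ differ with probability at most $\delta^{-1}\sum_j|\ln(p_j/p_j')|$.

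Since $\sigma^\circ$ averages values on $\Gamma_\delta$, Lem. A.1 with $\eta=2^{-\ell}/6$ bounds the covers of $\mathcal F=\{\sigma^\circ:\sigma\in\mathcal S\}$. It gives $\mathrm{IDC}(\mathcal F)=O(m\log\frac m\epsilon\log\frac m\delta)$.

Run Alg. 1 for the function $s^\circ(p)=\sum_i(p\cdot e_i)\sigma_i^\circ(p)$. When it selects $p$, post the at most $m+1$ distinct values of $p^\theta$, and give it $o=\mathbb E_\theta\,s(p^\theta)\in\Delta$. Then
$$\|o-s^\circ(p)\|_\infty\le\sum_i\mathbb E_\theta|(p^\theta-p)\cdot e_i|\le\exp(2\delta)-1\le\alpha/4.$$
By Thm. 4.1, the algorithm returns some $p$ with $o\le(1+\epsilon)p$ after at most $(m+1)T$ posted price vectors.

Put $\hat x_i=\mathbb E_\theta\,x_i(p^\theta)$. Each $p^\theta$ is within a factor $\exp(2\delta)$ of $p$, so
$$p_j\sum_i\hat x_{ij}\le\exp(2\delta)\,o_j\le(1+2\epsilon)p_j,\qquad p\cdot\hat x_i\le\exp(2\delta)\,\mathbb E_\theta[p^\theta\cdot e_i]\le\exp(4\delta)\,p\cdot e_i.$$
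This proves the first two claims. A bundle $x$ as in the third claim is affordable at every $p^\theta$. Thus $u_i(x)\le\mathbb E_\theta\,u_i(x_i(p^\theta))\le u_i(\hat x_i)$, by concavity. ∎

## Appendix D. Proofs for Sec. 6

Constants in this appendix may depend on $m$. Put $d=m-1$ and $r=\lfloor d/2\rfloor+3$. Identify the affine hull of $\Delta$ with $\mathbb R^d$ through the first $d$ coordinates, and fix a bounded open neighborhood $U$ of $\Delta$ in it. Call an economy *admissible* if its consumers are strictly separable and $12$-regular.

### D.1 Realizing Smooth Excess Demands

**Lemma D.1.** There is $c>0$ with the following property. Let $\zeta:U\to\mathbb R^m$ be smooth, with all derivatives of orders $0,\dots,r$ bounded by $c$, and with $p\cdot\zeta(p)=0$ on $\Delta$. For any distinct positive prices $p^1,\dots,p^T$, some admissible economy satisfies $z(p^t)=\zeta(p^t)$ for all $t$.

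*Proof.* **Step 1: A consumer who follows a path.** Take $a,a'\in[1,2]^m$, $h\in[-\frac12,\frac12]^m$ and $\lambda\ge1$. Define
$$X(t)=\min\{t,1\}\,a+(t-1)_+\,a',\qquad t\ge0.$$
Consumer $(a,a',h)$ has endowment $e=a+h$ and marginal utilities $u_j'(X_j(t))=\exp(-\lambda t)$. She is strictly separable. The first-order conditions give
$$x_j(p)=X_j\big((t-\lambda^{-1}\ln p_j)_+\big),$$
where $t$ is determined by her budget.

She is also $12$-regular. Allow unnormalized prices, and move $q=\ln p$ along a segment with $\|\dot q\|_\infty\le1$. Her income satisfies $w\ge\|p\|_1/2$. Wherever spending is positive, its slope in $t$ is at least $\min_jp_j$, so $t$ is locally Lipschitz. Almost everywhere, $\dot x_j=c_j(\dot t-\dot q_j/\lambda)$ with $c_j\in[0,2]$. Differentiating the budget equation gives
$$\Big|\sum_jp_j\dot x_j\Big|=\Big|\sum_jp_j\dot q_j(e_j-x_j)\Big|\le2w.$$
Hence $|\dot t|\sum_jp_jc_j\le6w$ and $\sum_jp_j|\dot x_j|\le10w$. Differentiating $\sigma_j=p_jx_j/w$ now gives $\|\dot\sigma\|_1\le1+10+1=12$.

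**Step 2: A pair gives one ReLU unit.** As $\lambda\to\infty$, her demand tends to the point where the path $X$ meets her budget plane. Her excess demand therefore tends to
$$-h+(h\cdot p)\frac a{a\cdot p}+(h\cdot p)_+\Big(\frac{a'}{a'\cdot p}-\frac a{a\cdot p}\Big).$$
Adding consumer $(a,a,-h)$ cancels the first two terms. The pair owns $2a\le4\cdot\mathbf 1$. Taking $\{a,a'\}=\{\mathbf 1,\mathbf 1+\mathbf 1_k\}$, in either order, gives the limiting excess demand
$$\pm(h\cdot p)_+\,v_k(p),\qquad v_k(p)=\frac{\mathbf 1_k-p_k\mathbf 1}{1+p_k}.\tag{3}$$

Let $\mathcal Z$ be the set of tuples $(z(p^1),\dots,z(p^T))$ of admissible economies. Consumers can be rescaled without changing their shares, so $\mathcal Z$ is convex.

Its closure $\overline{\mathcal Z}$ contains the tuple of every nonnegative combination of the functions (3) with total weight at most $1/8$. Indeed, the rescaled pairs own at most half of each good. Give the remainder $e$ to a CES consumer with shares proportional to $e_jp_j^\beta$. As $\beta\uparrow1$, her excess demand tends to zero. Being closed and convex, $\overline{\mathcal Z}$ also contains the tuples of integrals of (3) with total mass at most $1/8$.

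**Step 3: Fourier representation.** This step follows Barron (1993) and Klusowski and Barron (2018). Fix a smooth cutoff $\chi$, compactly supported in $U$ and equal to one on $\Delta$. Put $\varphi_k=\chi\cdot(1+p_k)\zeta_k$. On $\Delta$,
$$\sum_k\varphi_kv_k=\zeta-(p\cdot\zeta)\mathbf 1=\zeta.$$
Since $r>d/2+2$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\int_{\mathbb R^d}(1+\|\omega\|_\infty)^2|\hat\varphi_k(\omega)|\,d\omega=O(\|\varphi_k\|_{H^r})=O(c).$$

Fourier inversion writes $\varphi_k$ as an integral, against a constant multiple of $|\hat\varphi_k(\omega)|\,d\omega$, of functions $g(\xi\cdot p)$. Here $g(v)=\cos(\|\omega\|_\infty v+\vartheta)$ for a phase $\vartheta$, and $\xi\in[-1,1]^m$. For $|v|\le1$,
$$g(v)=g(-1)+g'(-1)(v+1)+\int_{-1}^1g''(b)(v-b)_+\,db.$$
On $\Delta$, each of $1$, $\xi\cdot p+1$ and $(\xi\cdot p-b)_+$ equals $4(h\cdot p)_+$ for some $\|h\|_\infty\le1/2$. Thus $\zeta$ is an integral of the functions (3) with total mass $O(c)$. Choose $c$ so that this mass is at most $1/16$. Then the tuple of $2\zeta$ belongs to $\overline{\mathcal Z}$.

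**Step 4: Exact realization.** The set $\mathcal Z$ lies in the linear space $W=\{(z^t)_t:\ p^t\cdot z^t=0\text{ for all }t\}$. Every element of $W$ is the tuple of a smooth function satisfying Walras' law: interpolate it by a smooth, compactly supported $\psi$, and take $\psi-(p\cdot\psi)\mathbf 1$.

By Step 3, $\overline{\mathcal Z}$ contains small positive and negative multiples of a basis of $W$. Hence it contains a neighborhood of $0$ in $W$. The tuple of $\zeta$ is the midpoint of $0$ and the tuple of $2\zeta$, so it is an interior point of $\overline{\mathcal Z}$ in $W$. A finite-dimensional convex set has the same interior as its closure, so this tuple belongs to $\mathcal Z$. ∎

### D.2 Proof of Thm. 6.1

We use the following result of Chen and Deng (2008), which sharpens Hirsch, Papadimitriou and Vavasis (1989).

**Theorem D.2.** For each $d\ge2$ there is a constant $\Lambda$ such that the following holds. Any deterministic algorithm that finds $y$ with $\|F(y)-y\|_\infty\le\gamma$ for every $\Lambda$-Lipschitz $F:[0,1]^d\to[0,1]^d$ needs $\Omega(\gamma^{-(d-1)})$ evaluations of $F$ in the worst case, as $\gamma\to0$.

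**Step 1: Embedding and smoothing.** Let $F$ be such a map. Let $\iota(y)\in\Delta$ have first $d$ coordinates $(1+y_j)/(2m)$. All coordinates of $\iota(y)$ are at least $1/(2m)$. Let $\pi(p)\in[0,1]^d$ have coordinates $2mp_j-1$, clipped to $[0,1]$. Then $\pi\circ\iota$ is the identity, and $G=\iota\circ F\circ\pi$ is $O(1)$-Lipschitz.

Fix a smooth $\chi_0\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. For $\gamma\le1/(4m)$, define
$$\tilde G(p)=\sum_{g\in\gamma\mathbb Z^d}\chi_0\Big(\frac{p-g}\gamma\Big)G(g).$$
One evaluation of $\tilde G$ needs at most $2^d$ evaluations of $F$. Its values lie in $\Delta$ and have all coordinates at least $1/(2m)$. Because $G$ is Lipschitz, $\tilde G-G=O(\gamma)$, and the derivatives of $\tilde G$ of order $1\le i\le r$ are $O(\gamma^{1-i})$.

**Step 2: Clearing prices give fixed points.** Following Uzawa (1962), put
$$\rho(p)=\frac{p\cdot\tilde G(p)}{p\cdot p},\qquad D(p)=\tilde G(p)-\rho(p)p,\qquad\zeta=c_1\gamma^{r-1}D.$$
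For a small enough constant $c_1$, the function $\zeta$ satisfies the hypotheses of Lem. D.1. Given a small $\epsilon$, choose $\gamma$ by $\epsilon=c_1\gamma^r$.

Suppose $p\in\Delta$ has $\zeta(p)\le\epsilon\mathbf 1$, that is, $D(p)\le\gamma\mathbf 1$. Since $0<\rho\le m$ and $\rho p_j\ge1/(2m)-\gamma$, every $p_j$ is at least $1/(4m^2)$. Together with $p\cdot D=0$, this gives $\|D\|_\infty\le4m^2\gamma$. Summing the coordinates of $D$ gives $|1-\rho|=O(\gamma)$. Hence $\|G(p)-p\|_\infty=O(\gamma)$, and $y=\pi(p)$ satisfies
$$\|F(y)-y\|_\infty=\|\pi(G(p))-\pi(p)\|_\infty=O(\gamma).$$

**Step 3: Simulation.** Run the mechanism for up to $T$ rounds, answering with $\zeta$. By Lem. D.1, every resulting history is also its history in an admissible economy. So it posts some $p$ with $\zeta(p)\le\epsilon\mathbf 1$. This finds an $O(\gamma)$-approximate fixed point of $F$ with at most $2^dT$ evaluations. Thm. D.2 gives
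$$T=\Omega(\gamma^{-(d-1)})=\Omega(\epsilon^{-(d-1)/r}),\qquad\text{where}\quad\frac{d-1}r\ge\frac{2(d-1)}{d+6}=2-\frac{14}{m+5}.\qquad∎$$
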